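\documentclass{scrartcl}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\re}{Re}
\newcommand{\Cm}{\overline{\mathbb{C}_-}}
\newcommand{\Cp}{\overline{\mathbb{C}_+}}

\title{An Elementary Proof of the Strong Feasibility Conditions for\\
$H_\infty$ State Feedback Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waki and Sebe determined when the dual of the linear matrix inequality (LMI)
problem of continuous-time $H_\infty$ state feedback control is strongly
feasible. Provided that the control input is not redundant, which follows from
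their standing hypothesis, this happens exactly when the feedthrough matrix of
the control channel has full column rank and that channel has no invariant zero
in the closed left half-plane. Their proof rests on a theorem of alternatives
from facial reduction. We give a self-contained proof that constructs a strongly
feasible point by induction on the number of states. It needs only the existence
of an eigenvalue and the Schur complement. The same induction shows that the LMI
problem itself is strongly feasible if and only if the plant is stabilizable.
\end{abstract}

\section{Introduction}\label{sec:intro}

An $H_\infty$ state feedback gain is commonly computed by solving a linear
matrix inequality (LMI) problem with a primal-dual interior-point method. The
convergence theory of such methods requires both the LMI problem and its dual to
be strongly feasible, that is, to satisfy Slater's condition. Waki and Sebe
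\cite{WS16} expressed this requirement in terms of the plant. Their main theorem
\cite[Theorem 3.5]{WS16} concerns the dual. For a continuous-time plant without
redundant control inputs (Assumption \ref{assm} below), the dual is strongly
feasible if and only if the feedthrough matrix $D_{12}$ has full column rank and
the control channel has no invariant zero in the closed left half-plane.

The aim of this manuscript is a simpler proof of that theorem. The substantial
direction is the existence of a strongly feasible point, and we build one
directly. The system matrix always has a left null vector at some point of the
open right half-plane. This vector singles out one state, and deleting that
state creates no invariant zero. A solution for the smaller system then extends
to the original one if the deleted state receives a large weight. Multiple
zeros, complex zeros and zeros on the imaginary axis need no separate treatment.

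\subsection{Literature on this topic}

\cite{WS16} argues by contraposition. If the dual is not strongly feasible, a
theorem of alternatives from facial reduction \cite{BW81, RTW97} supplies a
semidefinite certificate. The certificate is factorized, a lemma on the
inequality $FG^T+GF^T\succeq O$ (quoted as \cite[Lemma B.1]{WS16}) produces an
invariant subspace, and an eigenvector in that subspace yields a zero. The
existence of the certificate, which is a separation theorem, is also quoted.
\cite{BV03} had earlier applied theorems of alternatives to linear systems.
\cite{WS20} treats output feedback by facial reduction, and \cite{WES19} studies
the single-input single-output case through the Weierstrass form of the system
matrix and its left null vectors.

A second proof can be assembled from classical system theory. Up to time
reversal, the condition on the zeros is the strong detectability of \cite{H83}.
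Lyapunov's theorem converts strong feasibility into a stabilization problem for
output injection with a linear constraint. A pseudoinverse of $D_{12}$
eliminates the constraint, and the stabilizability criterion of \cite{H70}
decides what remains. For this reason we do not regard the statement of
Proposition \ref{prop} below as new. That route is short only because its two
ingredients are quoted, and they are essentially the cases of Proposition
\ref{prop} without inputs. Their usual proofs go through the Lyapunov equation,
the Kalman decomposition, and pole assignment or a Gramian.

Our proof uses none of these results, and it needs no separation theorem or
canonical form. One induction covers the inputs and the cases without inputs
together. Its ingredients have familiar ancestors. Removing one eigenvector at a
time is the idea of Schur triangularization, which \cite{V81} applies to pole
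assignment; see also \cite{E81} for a proof of pole assignment without canonical
forms. \cite{EV82} computes zeros by deflating the system matrix. Rapidly
increasing diagonal weights are the classical way to obtain a Lyapunov function
for a triangular matrix. Our contribution is to combine these devices on the
dual constraints themselves, which to our knowledge has not been done before.

Section \ref{sec:pre} states the two problems and the assumption. Section
\ref{sec:main} derives both strong feasibility conditions from one proposition,
and Section \ref{sec:conclusion} concludes. The proposition is proved in
Appendix \ref{app:proof}.

\subsection{Notation and symbols}

The closed left and right half-planes are $\Cm$ and $\Cp$. We write $M^*$ for
the conjugate transpose of $M$, and $\He(M)=M+M^*$. The notation $M\succ O$
($M\succeq O$) means that $M$ is Hermitian and positive definite (semidefinite).
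For real matrices, $M\bullet N=\Trace(MN^T)$. Dimensions may be zero. A matrix
with no columns has full column rank, and the $0\times0$ matrix is positive
definite with determinant $1$. We use the Schur complement in the following
form: if $W\succ O$ and $S=S^*$, then
\[
\begin{pmatrix} W & V\\ V^* & S\end{pmatrix}\succ O
\iff S-V^*W^{-1}V\succ O .
\]

\section{Preliminary}\label{sec:pre}

\subsection{The LMI problem and its dual}

Consider the plant with real coefficients
\begin{equation}\label{plant}
\left\{
\begin{array}{lcl}
\dot x &=& Ax+B_1w+B_2u\\
z &=& C_1x+D_{11}w+D_{12}u,
\end{array}
\right.
\end{equation}
where $x$, $w$, $u$ and $z$ have positive dimensions $n$, $m_1$, $m_2$ and
$p_1$. The LMI problem studied in \cite{WS16} has the real variables $\gamma$,
$X$ and $Y$, of which $X$ is $n\times n$ and $Y$ is $m_2\times n$:
\begin{equation}\label{primal}
\left\{
\begin{array}{cl}
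\inf & \gamma\\
\mbox{sub. to} & X\succeq O,\quad
-\begin{pmatrix}
\He(AX+B_2Y) & (C_1X+D_{12}Y)^T & B_1\\
C_1X+D_{12}Y & -\gamma I_{p_1} & D_{11}\\
B_1^T & D_{11}^T & -\gamma I_{m_1}
\end{pmatrix}\succeq O .
\end{array}
\right.
\end{equation}
Its dual has a real variable $Z$ with the same block sizes $n$, $p_1$, $m_1$:
\begin{equation}\label{dual}
\left\{
\begin{array}{cl}
\sup & 2(B_1^T\bullet Z_{31}+D_{11}^T\bullet Z_{32})\\
\mbox{sub. to} & \Trace Z_{22}+\Trace Z_{33}=1,\quad
B_2^TZ_{11}+D_{12}^TZ_{21}=O,\\
& \He(A^TZ_{11}+C_1^TZ_{21})\succeq O,\quad
Z=\begin{pmatrix}
Z_{11}&Z_{21}^T&Z_{31}^T\\
Z_{21}&Z_{22}&Z_{32}^T\\
Z_{31}&Z_{32}&Z_{33}
\end{pmatrix}\succeq O .
\end{array}
\right.
\end{equation}
Each problem is called \emph{strongly feasible} if it has a feasible point at
which both of its semidefinite constraints hold with $\succ$. This is Slater's
condition for the standard forms in \cite[Appendix A]{WS16}.

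\subsection{Invariant zeros and the assumption on the input}

Let $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$,
$C\in\mathbb{C}^{p\times n}$ and $D\in\mathbb{C}^{p\times m}$. As in
\cite{WS16}, an \emph{invariant zero} of $(A,B,C,D)$ is a number
$\lambda\in\mathbb{C}$ at which the system matrix
\[
R(\lambda)=\begin{pmatrix}A-\lambda I_n & B\\ C & D\end{pmatrix}
\]
does not have full column rank. Also as in \cite{WS16}, we express the
stabilizability of (\ref{plant}) by the condition
$\rank(A-\lambda I_n,\ B_2)=n$ for all $\lambda\in\Cp$.

\begin{assumption}\label{assm}
The control input is not redundant: $B_2\xi=0$ and $D_{12}\xi=0$ imply $\xi=0$.
\end{assumption}

This is no restriction relative to \cite{WS16}, where the coefficient matrices
of the LMI are taken to be linearly independent throughout. Indeed, if a real
$\xi\ne0$ violated Assumption \ref{assm}, then adding $(\xi,0,\ldots,0)$ to $Y$
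would leave the matrices in (\ref{primal}) unchanged. The assumption holds
automatically when $D_{12}$ has full column rank.

\section{Conditions to be strongly feasible}\label{sec:main}

Both conditions come from the following problem in
$P\in\mathbb{C}^{n\times n}$ and $L\in\mathbb{C}^{n\times p}$:
\begin{equation}\label{PL}
P\succ O,\qquad PB+LD=O,\qquad \He(PA+LC)\succ O .
\end{equation}
The next proposition settles it. Its proof is in Appendix \ref{app:proof}.

\begin{proposition}\label{prop}
Suppose that $(B^T,D^T)^T$ has full column rank. Then (\ref{PL}) has a solution
if and only if
\begin{equation}\label{cond}
\mbox{$D$ has full column rank and $(A,B,C,D)$ has no invariant zero in $\Cm$.}
\end{equation}
\end{proposition}

For real data, the average of a solution of (\ref{PL}) and its complex conjugate
is a real solution. Hence we need not distinguish between real and complex
solvability in this section.

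\subsection{Condition for LMI problem (\ref{primal})}

The first consequence is \cite[Theorem 3.3]{WS16}, which is noted there to be
already known. It does not need Assumption \ref{assm}.

\begin{theorem}\label{thm:primal}
Problem (\ref{primal}) is strongly feasible if and only if (\ref{plant}) is
stabilizable.
\end{theorem}

\begin{proof}
Strong feasibility is equivalent to the existence of $X\succ O$ and $Y$ with
$-\He(AX+B_2Y)\succ O$. Necessity is read off from the upper left block, and
sufficiency follows from the Schur complement for large $\gamma$. With $P=X$ and
$L=Y^T$, this is (\ref{PL}) with $m=0$ and with $(-A^T,-B_2^T)$ in place of
$(A,C)$. Here $R(-\lambda)=-(A-\lambda I_n,\ B_2)^T$, so (\ref{cond}) is
stabilizability. Proposition \ref{prop} completes the proof.
\end{proof}

\subsection{Condition for dual problem (\ref{dual})}

The second consequence is the main theorem \cite[Theorem 3.5]{WS16}, with its
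two assertions merged into one equivalence.

\begin{theorem}\label{thm:dual}
Under Assumption \ref{assm}, problem (\ref{dual}) is strongly feasible if and
only if $D_{12}$ has full column rank and $(A,B_2,C_1,D_{12})$ has no invariant
zero in $\Cm$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop}, it suffices to show that (\ref{dual}) is strongly
feasible exactly when (\ref{PL}) is solvable for $(A,B_2,C_1,D_{12})$. A
strongly feasible $Z$ gives the solution $P=Z_{11}$, $L=Z_{21}^T$. Conversely, a
real solution $(P,L)$ gives
\[
Z=\frac1\tau\begin{pmatrix}
P & L & O\\
L^T & L^TP^{-1}L+I_{p_1} & O\\
O & O & I_{m_1}
\end{pmatrix},\qquad \tau=\Trace(L^TP^{-1}L)+p_1+m_1 .
\]
This matrix is positive definite by the Schur complement, and it satisfies the
trace constraint. The other two constraints of (\ref{dual}), with the inequality
strict, follow by transposing those of (\ref{PL}).
\end{proof}

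\begin{remark}
Assumption \ref{assm} cannot simply be omitted. For $n=m_2=p_1=1$, $A=1$ and
$B_2=C_1=D_{12}=0$, the pair $(P,L)=(1,0)$ solves (\ref{PL}). A plant with
redundant inputs is handled by restricting $u$ to a complement of
$\ker B_2\cap\ker D_{12}$. This restores the assumption and does not change the
feasible set of (\ref{dual}).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the strong feasibility conditions of \cite{WS16} for problem
(\ref{primal}) and, under Assumption \ref{assm}, for its dual (\ref{dual}). One
induction gives both. When a condition holds, the induction produces a strongly
feasible point in $n$ steps, each of which uses one left null vector and one
scalar weight. The weights may be large, and we make no claim about the
numerical conditioning of this point. The order reduction and the experiments in
Sections 4 and 5 of \cite{WS16} are separate from these theorems and have not
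been revisited.

\appendix
\section{Proof of Proposition \ref{prop}}\label{app:proof}

\subsection{The only-if part}

This is the usual eigenvector computation for a Lyapunov inequality. Let $(P,L)$
solve (\ref{PL}). If $D\xi=0$, then $PB\xi=0$, so $B\xi=0$ and therefore
$\xi=0$. Thus $D$ has full column rank. Next, let
$\binom{\eta}{\xi}\neq0$ be a null vector of $R(\lambda)$. Then $\eta\ne0$,
because $D$ has full column rank. Multiplying $R(\lambda)\binom{\eta}{\xi}=0$ on
the left by $(P,\ L)$ gives $(PA+LC)\eta=\lambda P\eta$. Hence
\[
2(\re\lambda)\,\eta^*P\eta=\eta^*\He(PA+LC)\eta>0,
\]
and $\re\lambda>0$.

\subsection{The if part}

We show by induction on $n$ that (\ref{cond}) implies the solvability of
(\ref{PL}). There is nothing to prove for $n=0$, so let $n\ge1$. We may assume
that the rows of $(C,\ D)$ are linearly independent. Indeed, deleting a
dependent row preserves (\ref{cond}), and the deletion is undone by inserting a
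zero column in $L$.

\paragraph{Step 1: find a left null vector.}
The rows of $R(\lambda)$ are dependent for some $\lambda$ with $\re\lambda>0$.
To see this, note that $p\ge m$ by (\ref{cond}). If $p>m$, take $\lambda=1$. If
$p=m$, then $\det R(\lambda)=\det D\,\det(A-BD^{-1}C-\lambda I_n)$ has a root,
and this root has positive real part by (\ref{cond}). So there are row vectors
$f$ and $g$, not both zero, with
\begin{equation}\label{null}
fA+gC=\lambda f,\qquad fB+gD=0 .
\end{equation}
Since the rows of $(C,\ D)$ are independent, $f\neq0$. A change of state
coordinates $(A,B,C)\mapsto(T^{-1}AT,T^{-1}B,CT)$ preserves (\ref{cond}), maps
the solutions of (\ref{PL}) bijectively by $(P,L)\mapsto(T^*PT,T^*L)$, and
replaces $f$ by $fT$. We may therefore assume that $f=(0,\ldots,0,1)$.

\paragraph{Step 2: delete the last state.}
Splitting off the last state and using (\ref{null}), we can write
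\[
\left(\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right)
=\left(\begin{array}{cc|c}
A' & a & B'\\
-gC' & \lambda-gc & -gD\\ \hline
C' & c & D
\end{array}\right).
\]
Let $R'$ be the system matrix of $(A',B',C',D)$. If $(\eta,\xi)$ is a null
vector of $R'(\mu)$, then $(\eta,0,\xi)$ is a null vector of $R(\mu)$, because
the middle row gives $-g(C'\eta+D\xi)=0$. Hence $(A',B',C',D)$ satisfies
(\ref{cond}). By induction, (\ref{PL}) has a solution $(P',L')$ for this system.

\paragraph{Step 3: restore the last state with a large weight.}
Put $W=\He(P'A'+L'C')\succ O$ and $v=P'a+L'c$. For $t>0$, define
\[
P=\begin{pmatrix}P'&0\\0&t\end{pmatrix}\succ O,\qquad
L=\begin{pmatrix}L'\\ tg\end{pmatrix}.
\]
Block multiplication gives $PB+LD=O$ and
\[
PA+LC=\begin{pmatrix}P'A'+L'C' & v\\ 0 & t\lambda\end{pmatrix},\qquad
\He(PA+LC)=\begin{pmatrix}W & v\\ v^* & 2t\re\lambda\end{pmatrix}.
\]
Since $\re\lambda>0$, we can choose $t$ with $2t\re\lambda>v^*W^{-1}v$. The last
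matrix is then positive definite by the Schur complement, so $(P,L)$ solves
(\ref{PL}). \qed

\end{document}
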